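\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\be}{\bm{\epsilon}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hs}{\hat{\sigma}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A distribution-free Stein effect for variable selection\\ under exchangeable errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thresholding a regression estimator is often said to improve it. The usual guarantees, however, are pointwise in the coefficients, and exact risk comparisons have relied on restrictions on the error law. We show that an exact improvement requires no knowledge of that law. Consider linear regression with an intercept, $p\ge3$ covariates, centered leverages at most $1/4$, and a sample size $n$ above an absolute constant. One explicit shrinkage estimator then has strictly smaller in-sample prediction risk than least squares, for every coefficient vector and every non-degenerate exchangeable error law with finite variance. No symmetry, density or bound on any moment is needed. When the leverages are below a small absolute constant, the same domination holds for a procedure that takes an arbitrary variable selector as its input. If the selector is consistent and some growth conditions hold, the output equals the oracle least squares estimator with probability tending to one. For IID errors with four moments and leverages of order $p/n$, it suffices that $p\log p=O(\sqrt{n})$, that the number of irrelevant covariates grows faster than $\log p$, and that the non-zero coefficients exceed a constant multiple of $\sqrt{\log p}$ standard errors. In contrast, under the Gauss--Markov assumptions alone, no other estimator is uniformly as good as least squares.
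\end{abstract}

\section{Introduction}

A principal reason for removing variables from a regression model is the hope of estimating more accurately than ordinary least squares (OLS) does in the full model. This hope is commonly supported by the oracle property \citep{fan2001}, according to which the estimator behaves asymptotically as though the irrelevant variables were known.

Let
\[
\Y=\mu\one+\X\bb_{0}+\be,
\]
where $\Y,\be\in\RR^{n}$ are the responses and the errors, $\mu\in\RR$ is an intercept, and $\X\in\RR^{n\times p}$ is a fixed or random design whose columns have been centered. We write
\[
\cS_{0}=\{j\in[p]:\beta_{0,j}=0\},\qquad m=|\cS_{0}|,
\]
for the set of irrelevant coordinates and its size, where $[p]=\{1,\dots,p\}$. An estimator $\check{\bb}$ incurs the prediction loss $\|\X(\check{\bb}-\bb_{0})\|^{2}$. We say that it \emph{strictly dominates} OLS over a class of error laws if its risk is smaller for every $\bb_{0}$ and every law in the class.

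\citet{ho2025} formalized the practice of discarding small estimated coefficients. They take $p$ to be fixed and assume four moments, but no model for the error law. They prove that a threshold chosen by an information criterion estimates $\cS_{0}$ consistently and yields an oracle result, and on this basis they regard thresholding as an improvement of the initial estimator. The comparison is pointwise in $\bb_{0}$. For fixed $p$ and regular error densities, any estimator that finds the zero coefficients consistently has a worst-case risk that diverges relative to that of OLS (\citealp{leeb2008}; see also \citealp{yang2005}). We ask whether variable selection can be made an improvement in the literal sense: for every $\bb_{0}$, at the given sample size, and still without a model for the errors.

A more basic question comes first. Sparse or not, is there any single estimator that beats OLS for all error laws? For Gaussian errors and $p\ge3$, domination is the phenomenon of \citet{stein1956} and \citet{james1961}. But the James--Stein estimator can be worse than OLS when the errors are skewed, and in several discrete and nonparametric problems the usual estimators are admissible \citep{gutmann1982,meeden1985}.

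We answer both questions positively for designs with small leverages, when the errors are exchangeable given $\X$. This covers independent and identically distributed (IID) errors that are independent of $\X$. It also covers fixed disturbances to which the rows of $\X$ are assigned at random.

Theorem~\ref{thm:stein} gives an explicit estimator that strictly dominates OLS over all non-degenerate exchangeable laws with finite variance. It requires $p\ge3$, leverages at most $1/4$, and $n$ above an absolute constant. The key is a variance estimator that is exactly uncorrelated with the OLS coefficients under every permutation distribution.

Theorem~\ref{thm:main} is our main result. When the leverages are below a small absolute constant, it turns \emph{any} estimator $\hat{\cS}_{n}$ of $\cS_{0}$ into an estimator $\tilde{\bb}_{n}$ with the same domination property. Theorem~\ref{thm:agree} and Corollary~\ref{cor:iid} show that the oracle property survives: if $\hat{\cS}_{n}$ is consistent, then
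\begin{equation}
\lim_{n\to\infty}\PP\bigl(\tilde{\bb}_{n}=\hat{\bb}_{n}^{\mathrm{or}}\bigr)=1,\label{eq:oracle}
\end{equation}
where $\hat{\bb}_{n}^{\mathrm{or}}$ is the least squares estimator that knows $\cS_{0}$. For designs with leverages of order $p/n$, this last step needs $m/\log p\to\infty$, few weak signals, and a moment condition that limits the growth of $p$. The domination needs none of these. Finally, Proposition~\ref{prop:gm} shows that exchangeability cannot be replaced by the Gauss--Markov assumptions, under which there is no Stein effect in any dimension.

The closest earlier results restrict the error law. For Gaussian errors, \citet{sclove1972} combine shrinkage with a preliminary test, and \citet{george1986} shrinks towards many subspaces at once. \citet{zhou2005} and \citet{maruyama2014} construct dominating estimators of a normal mean that set some coordinates to zero; they do not study selection consistency. Gaussian domination results often extend to all spherically symmetric laws \citep{cellier1989}, but the only non-degenerate IID laws in that class are Gaussian. Other laws are treated by \citet{james1961}, \citet{brown1966}, \citet{shinozaki1984}, \citet{evans1996} and \citet{fathi2022}. There the estimator, or the required dimension, depends on the law or on quantitative bounds for it. The comparisons of \citet{ullah1983} and \citet{hansen2016} are asymptotic. We know of no earlier estimator that strictly dominates OLS in finite samples over all IID error laws, with or without variable selection. The idea of leaving a default estimator only when the data indicate a smaller loss appears in \citet{trippe2024}, whose guarantee is a confidence statement rather than a risk inequality.

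Section~2 describes the algorithm. Section~3 states the finite-sample results, and Section~4 specializes them to IID errors. Section~5 concludes, and the longer proofs are in the Appendix.

\section{The thresholding algorithm}

Suppose that $\X$ has rank $p$, and put $U=\X(\X^{\top}\X)^{-1/2}$, with rows $u_{1}^{\top},\dots,u_{n}^{\top}$. Then $U^{\top}U=I$ and $U^{\top}\one=0$. We work in the coordinates
\[
\theta=(\X^{\top}\X)^{1/2}\bb_{0},\qquad y=U^{\top}\Y=\theta+\xi,\qquad\xi=U^{\top}\be.
\]
An estimator $\check{\theta}$ of $\theta$ corresponds to $\check{\bb}=(\X^{\top}\X)^{-1/2}\check{\theta}$, and its loss is $\|\check{\theta}-\theta\|^{2}$. OLS corresponds to $y$. The residual vector is $r=M\Y=M\be$, where $M=I-n^{-1}\one\one^{\top}-UU^{\top}$.

Let $a_{j}$ be the $j$th column of $(\X^{\top}\X)^{-1/2}$, scaled to have unit length, so that
\[
a_{j}^{\top}\theta=\beta_{0,j}\big/\{[(\X^{\top}\X)^{-1}]_{jj}\}^{1/2}.
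\]
For $\cS\subset[p]$, let $Q_{\cS}$ be the orthogonal projection onto the span of $\{a_{j}:j\in\cS\}$. The least squares fit that omits the variables in $\cS$ is $y-Q_{\cS}y$. In particular, $\hat{\bb}_{n}^{\mathrm{or}}$ corresponds to $y-Q_{\cS_{0}}y$.

Our conditions on the design involve only
\[
h_{i}=\|u_{i}\|^{2},\qquad h=\max_{i}h_{i},\qquad K_{\cS}=n\sum_{i=1}^{n}\|Q_{\cS}u_{i}\|^{4},\qquad K=K_{[p]}.
\]
The $h_{i}$ are the centered leverages, and $K$ is the multivariate kurtosis of \citet{mardia1970}. Since $\sum_{i}\|Q_{\cS}u_{i}\|^{2}=|\cS|$, we have
\begin{equation}
p\le nh,\qquad|\cS|^{2}\le K_{\cS}\le\min\{K,\,nh|\cS|\}.\label{eq:K}
\end{equation}

\begin{assumption}\label{as:design}
The centered design $\X$ has rank $p\ge3$, and $h\le1/4$.
\end{assumption}

\subsection{The balanced variance estimator}

Let the weights $w_{1},\dots,w_{n}$ solve
\begin{equation}
\sum_{j=1}^{n}M_{ij}^{2}w_{j}=\frac{1}{n}\quad(i\in[n]),\qquad\text{and set}\qquad\hs^{2}=\sum_{i=1}^{n}w_{i}r_{i}^{2}.\label{eq:weights}
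\end{equation}
Then $\hs^{2}=\be^{\top}A\be$, where $A=M\operatorname{diag}(w)M$ has every diagonal entry equal to $1/n$. This is the estimator of the average error variance obtained from the method of \citet{hartley1969} and \citet{rao1970} for heteroscedastic data. We use it for a different purpose.

\begin{lem}\label{lem:weights}
Under Assumption~\ref{as:design}, the system in \eqref{eq:weights} has a unique solution, and $1\le nw_{i}\le1+3h$ for all $i$.
\end{lem}

\begin{proof}
Put $l_{i}=1-M_{ii}=h_{i}+1/n$, so that $l_{i}\le4h/3\le1/3$. Since $M$ is a projection, $\sum_{j\ne i}M_{ij}^{2}=l_{i}(1-l_{i})$. The system says that $nw$ is a fixed point of the map
\[
v\mapsto\Bigl((1-l_{i})^{-2}\Bigl\{1-\sum_{j\ne i}M_{ij}^{2}v_{j}\Bigr\}\Bigr)_{i\in[n]}.
\]
This map contracts the supremum norm by the factor $\max_{i}l_{i}/(1-l_{i})\le1/2$. On $[1,2]^{n}$, its $i$th coordinate lies between $1$ and $1+l_{i}/(1-l_{i})^{2}\le1+3h\le2$.
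\end{proof}

To see why balancing is needed, let the errors be bounded and IID, with mean zero and third moment $\mu_{3}\ne0$. Then $\E[\|r\|^{2}\xi]=-\mu_{3}\sum_{i}h_{i}u_{i}$. For $b>0$, the risk of the James--Stein rule $y-b\|r\|^{2}y/\|y\|^{2}$ minus that of OLS is therefore
\[
2b\mu_{3}\,\frac{\theta^{\top}\sum_{i}h_{i}u_{i}}{\|\theta\|^{2}}+O(\|\theta\|^{-2}),\qquad\|\theta\|\to\infty.
\]
Unless $\sum_{i}h_{i}u_{i}=0$, this is positive for some $\theta$ (cf.\ \citealp{ullah1983}). The skewness term is of larger order than the Stein gain, so it must be removed exactly. The constant diagonal of $A$ does this for all error laws at once.

\subsection{Shrinkage corrections}

For $|\cS|\ge3$, define
\begin{equation}
g_{\cS}=-\frac{|\cS|}{40}\,\frac{\hs^{2}Q_{\cS}y}{\|Q_{\cS}y\|^{2}+B_{\cS}\hs^{2}},\qquad B_{\cS}=\frac{10^{4}K_{\cS}}{|\cS|},\label{eq:g}
\end{equation}
with $g_{\cS}=0$ if $\hs=0$. This has the form of the original correction of \citet{stein1956}. In the spirit of multiple shrinkage \citep{george1986}, our default estimator adds a small multiple of the correction for each triple of variables:
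\begin{equation}
\theta^{\circ}=y+p^{-4}\sum_{|\cS|=3}g_{\cS}.\label{eq:default}
\end{equation}
It is very close to OLS. Its small gain in risk will pay for the rare occasions on which selection does harm.

\subsection{The acceptance rule}

The algorithm has two parameters, a squared threshold $\lambda>0$ and a shrinkage constant $\kappa$. They may depend on $\X$ but not on $\Y$. For $\hs>0$ and non-empty $\cS$, form the $t$- and $F$-statistics
\[
t_{j}=\frac{a_{j}^{\top}y}{\hs},\qquad F_{\cS}=\frac{\|Q_{\cS}y\|^{2}}{|\cS|\hs^{2}}.
\]
We count the decisions made by $\cS$ that are not clear-cut, and cap the count by the number of retained variables:
\[
d(\cS)=\min\Bigl\{p-|\cS|,\ \bigl|\{j\in\cS:|t_{j}|>\sqrt{\lambda}\}\bigr|+\bigl|\{j\notin\cS:|t_{j}|\le2\sqrt{\lambda}\}\bigr|\Bigr\}.
\]
A non-empty set $\cS$ is \emph{accepted} if $\hs>0$ and
\begin{equation}
\lambda\{1+d(\cS)\}\le\min\Bigl\{|\cS|,\ \frac{|\cS|}{F_{\cS}},\ \frac{\hs^{2}}{h\max_{i}r_{i}^{2}}\Bigr\}.\label{eq:accept}
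\end{equation}
The three terms ask that many variables be removed, that the reduced model not fit too badly, and that no single observation be too influential.

Let $\hat{\cS}_{n}\subset[p]$ be any measurable function of the data. It may come from the thresholding method of \citet{ho2025}, from a penalized regression, or simply from the rule $\{j:|t_{j}|\le\sqrt{\lambda}\}$. The output $\tilde{\bb}_{n}$ of the algorithm corresponds to
\begin{equation}
\tilde{\theta}=\begin{cases}
y-\min\{1,\kappa/F_{\hat{\cS}_{n}}\}\,Q_{\hat{\cS}_{n}}y & \text{if }\hat{\cS}_{n}\text{ is accepted},\\
\theta^{\circ} & \text{otherwise}.
\end{cases}\label{eq:final}
\end{equation}
If $\hat{\cS}_{n}$ is accepted and $F_{\hat{\cS}_{n}}\le\kappa$, then the coefficients in $\hat{\cS}_{n}$ are set exactly to zero and the others are refitted without shrinkage. Given $\hat{\cS}_{n}$, the algorithm uses a number of arithmetic operations that is polynomial in $n$ and $p$.

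\section{Theoretical results}

\begin{assumption}\label{as:exch}
Conditionally on $\X$, the errors $\epsilon_{1},\dots,\epsilon_{n}$ are exchangeable.
\end{assumption}

Let $\PP_{*}$ and $\E_{*}$ denote probability and expectation given $\X$ and the order statistics of $\be$. Under $\PP_{*}$, the error vector is a uniformly random permutation of a fixed vector. Write
\[
R(\check{\theta})=\E_{*}\|\check{\theta}-\theta\|^{2},\qquad s^{2}=\frac{1}{n-1}\sum_{i=1}^{n}(\epsilon_{i}-\bar{\epsilon})^{2},
\]
so that $R(y)=ps^{2}$. We prove our inequalities for this conditional risk, which needs no moment assumption. If $s=0$, all of our estimators have zero loss. Hence a strict inequality for $s>0$ gives a strict inequality between the ordinary risks whenever $\E\epsilon_{1}^{2}<\infty$ and the errors are \emph{non-degenerate}, meaning that $\PP(s>0)>0$.

Our first result, proved in Appendix~\ref{app:stein}, is the distribution-free Stein effect.

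\begin{thm}\label{thm:stein}
Let Assumptions~\ref{as:design} and~\ref{as:exch} hold. Let $\cS\subset[p]$ be a fixed set of size $k\ge3$, and suppose that $ph\le10^{-8}kn$. Then, for every $\bb_{0}$ and whenever $s>0$,
\[
R(y+g_{\cS})\le ps^{2}-\frac{k^{2}s^{4}}{160\,(\|Q_{\cS}\theta\|^{2}+B_{\cS}s^{2})}.
\]
In particular, if $n\ge10^{8}h$, then $y+g_{[p]}$ strictly dominates OLS over all non-degenerate exchangeable error laws with finite variance.
\end{thm}

When $K=O(p^{2})$, the guaranteed gain for $\cS=[p]$ has order $p^{2}s^{4}/(\|\theta\|^{2}+ps^{2})$. This is the order of the James--Stein gain under normality. The restriction $p\ge3$ is necessary, because OLS is admissible for Gaussian errors when $p\le2$ \citep{stein1956}.

We now turn to variable selection. Below, $\Lambda$ is a sufficiently large absolute constant, determined in the proofs.

\begin{assumption}\label{as:tuning}
We have $h\le10^{-4}$, $\lambda\ge\Lambda\log K$ and $1\le\kappa\le3/2$.
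\end{assumption}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:design}--\ref{as:tuning}, for every selector $\hat{\cS}_{n}$, every $\bb_{0}$, and whenever $s>0$,
\[
R(\tilde{\theta})<ps^{2}.
\]
Thus $\tilde{\bb}_{n}$ strictly dominates OLS over all non-degenerate exchangeable error laws with finite variance.
\end{thm}

The theorem assumes neither sparsity nor a minimum signal size, and the selector may be arbitrarily bad. The proof, in Appendix~\ref{app:main}, does not use Stein's identity, which is unavailable here. It shows that, outside an event of small probability, every accepted set lowers the realized loss. Both the cost of that event and the gain of $\theta^{\circ}$ are then bounded in terms of the inverse squared distance from $\theta$ to the nearest model that omits three variables, and the gain is the larger.

It remains to show that good proposals are accepted. For $s>0$, let
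\[
\omega^{2}=\frac{h\max_{i}(\epsilon_{i}-\bar{\epsilon})^{2}}{s^{2}},\qquad d_{0}=\bigl|\{j\notin\cS_{0}:|a_{j}^{\top}\theta|\le3s\sqrt{\lambda}\}\bigr|.
\]
Thus $\omega$ bounds the standardized influence of one error on $y$, and $d_{0}$ is the number of weak signals. Both are constants under $\PP_{*}$. The following result is proved in Appendix~\ref{app:agree}.

\begin{thm}\label{thm:agree}
There is an absolute constant $c>0$ such that the following statements hold under Assumptions~\ref{as:design}--\ref{as:tuning}, whenever $s>0$.
\begin{enumerate}
\item[(i)] Let $\kappa=3/2$, and suppose that $\lambda(1+d_{0})\le\min\{m/2,\,1/(4\omega^{2})\}$. Then
\[
\delta:=\PP_{*}\bigl(\tilde{\bb}_{n}\ne\hat{\bb}_{n}^{\mathrm{or}}\bigr)\le\PP_{*}(\hat{\cS}_{n}\ne\cS_{0})+e^{-c\lambda},
\]
and $R(\tilde{\theta})\le(p-m+8\sqrt{K\delta})s^{2}$. If $d_{0}=0$, then the selector $\{j:|t_{j}|\le\sqrt{\lambda}\}$ gives $\delta\le e^{-c\lambda}$.
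\item[(ii)] Let $\kappa=1$ and $\hat{\cS}_{n}=[p]$, and suppose that
\[
\lambda\le\min\Bigl\{\frac{p^{2}}{3(p+\|\theta\|^{2}/s^{2})},\ \frac{1}{4\omega^{2}}\Bigr\}.
\]
Then, with $\PP_{*}$-probability at least $1-e^{-c\lambda}$, the output $\tilde{\theta}$ equals the positive-part James--Stein estimator $(1-p\hs^{2}/\|y\|^{2})_{+}\,y$.
\end{enumerate}
\end{thm}

The improvement can therefore be large. In part~(i), if $K=O(p^{2})$ and $\delta\to0$, then the conditional risk is at most $(p-m)/p+o(1)$ times that of OLS.

Our last finite-sample result shows that assumptions on the first two moments alone cannot support any such theory. It is proved in Appendix~\ref{app:gm}.

\begin{prop}\label{prop:gm}
Fix a centered design of rank $p\ge1$. Suppose that $\E\|\check{\theta}-\theta\|^{2}\le p\sigma^{2}$ for all $\mu$ and $\theta$, all $\sigma>0$, and all error laws with $\E\be=0$ and $\E\be\be^{\top}=\sigma^{2}I$. Then $\check{\theta}$ coincides with OLS at every $\Y\in\RR^{n}$.
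\end{prop}

\section{Consequences for IID errors}

In this section, the errors are IID from a fixed law with variance $\sigma^{2}\in(0,\infty)$, and are independent of $\X$. We take $\kappa=3/2$. If the observed design violates Assumption~\ref{as:design} or~\ref{as:tuning}, we let the algorithm return OLS. By Theorem~\ref{thm:main}, its risk then never exceeds that of OLS, for any $n$ and any $\bb_{0}$. The risk is strictly smaller as soon as the design meets those assumptions with positive probability.

\begin{cor}\label{cor:iid}
Suppose that $\PP(\hat{\cS}_{n}=\cS_{0})\to1$.
\begin{enumerate}
\item[(i)] Let the designs be deterministic and of full column rank, and let $p$ and $\bb_{0}$ depend on $n$. Take $\lambda=\Lambda\log K$, and let $d_{n}$ be the number of $j\notin\cS_{0}$ with $|a_{j}^{\top}\theta|\le4\sigma\sqrt{\lambda}$. If $\E|\epsilon_{1}|^{\nu}<\infty$ for some $\nu>2$, and
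\[
(1+d_{n})\log K=o(m),\qquad(1+d_{n})\,h\log K=O(n^{-2/\nu}),
\]
then the oracle property \eqref{eq:oracle} holds.
\item[(ii)] Let $p$ and $\bb_{0}$ be fixed. Before centering, let the rows of the design be IID copies of a vector $\bm{X}$ with non-singular covariance matrix $\Sigma$. Suppose that $\E\|\bm{X}\|^{4}<\infty$ and $\E\epsilon_{1}^{4}<\infty$, and put $K_{\infty}=\E\|\Sigma^{-1/2}(\bm{X}-\E\bm{X})\|^{4}$. If $p\ge3$ and $\lambda$ is a constant with $\Lambda\log K_{\infty}<\lambda\le m/2$, then
\[
\limsup_{n\to\infty}\PP\bigl(\tilde{\bb}_{n}\ne\hat{\bb}_{n}^{\mathrm{or}}\bigr)\le e^{-c\lambda}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
In both cases $s\to\sigma$ in probability. Recall that the maximum absolute value of $n$ IID variables with a finite $\nu$th moment is $o_{\PP}(n^{1/\nu})$.

In (i), it follows that $\lambda(1+d_{n})\omega^{2}=o_{\PP}(1)$ and that $\PP(d_{0}\le d_{n})\to1$. The first growth condition is understood with $p\ge3$, as in Assumption~\ref{as:design}, so it forces $m\to\infty$. Hence $K\ge m^{2}\to\infty$, $\lambda\to\infty$ and $h\to0$.

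In (ii), $K\to K_{\infty}$ in probability, $h=o_{\PP}(n^{-1/2})$, and $\max_{i}(\epsilon_{i}-\bar{\epsilon})^{2}=o_{\PP}(n^{1/2})$. Thus $\omega=o_{\PP}(1)$. Also $\PP(d_{0}=0)\to1$, since $|a_{j}^{\top}\theta|$ has order $\sqrt{n}$ for $j\notin\cS_{0}$.

In each case, the hypotheses of Theorem~\ref{thm:agree}(i) hold with probability tending to one. Taking expectations in its first inequality gives the claims.
\end{proof}

For an example of (i), let $p\ge3$, $h=O(p/n)$ and $\nu=4$, so that $\log K\asymp\log p$ by \eqref{eq:K}. If the non-zero coefficients exceed a suitable multiple of $\sqrt{\log p}$ standard errors, then $d_{n}=0$. The conditions reduce to $m/\log p\to\infty$ and $p\log p=O(\sqrt{n})$. If instead the errors have moments of all orders, any $p\le n^{1-\eta}$ with $\eta>0$ is allowed.

Part (ii) uses the fixed-$p$ regime and the moment conditions of \citet{ho2025}. A positive limiting error probability is to be expected there, in view of \citet{leeb2008}. For $\lambda$ proportional to $m$, our bound is exponentially small in the number of irrelevant variables.

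\section{Conclusion}

In linear regression with an intercept and sufficiently small leverages, exchangeability of the errors is enough for a Stein effect, whereas the Gauss--Markov assumptions are not. The effect is strong enough to insure an arbitrary variable selector. The resulting estimator beats least squares for every coefficient vector and every non-degenerate exchangeable error law with finite variance, and it retains the oracle property under the conditions of Corollary~\ref{cor:iid}(i).

Three questions remain open. First, our absolute constants are very large and we have not tried to optimize them. Practical use would require sharper constants and a numerical study, which we have not carried out. Second, we do not treat errors that are independent but heteroscedastic, and it would be useful to know which designs admit a uniform improvement in that case. Third, our results concern in-sample prediction loss with $p<n$. Other losses, and models such as generalized linear models, would need a substitute for the exact identity $\E_{*}[\hs^{2}\xi]=0$.

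\appendix
\part*{Appendix}

All quantities in Section~2, except possibly $\hat{\cS}_{n}$, are unchanged when a constant is added to the errors and behave equivariantly under changes of scale. Our arguments hold simultaneously for all values of $\hat{\cS}_{n}$. In Appendices~\ref{app:stein}--\ref{app:agree} we may therefore assume that
\[
\epsilon_{i}=e_{\pi(i)},\qquad\sum_{i}e_{i}=0,\qquad\sum_{i}e_{i}^{2}=n-1,
\]
where $\pi$ is a uniformly random permutation. Thus $s=1$. We drop the star from $\PP_{*}$ and $\E_{*}$, write $\psi=\hs^{2}$, and let $C$ denote absolute constants. Lemma~\ref{lem:weights} and the identity $\|r\|^{2}=n-1-\|\xi\|^{2}$ give
\begin{equation}
1-\frac{1+\|\xi\|^{2}}{n}\le\psi\le(1+3h)\frac{\|r\|^{2}}{n}\le1+3h\le2.\label{eq:psi}
\end{equation}

\section{Proof of Theorem \ref{thm:stein}}\label{app:stein}

We begin with moment identities and bounds that hold uniformly in $(e_{1},\dots,e_{n})$.

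\begin{lem}\label{lem:moments}
Under Assumption~\ref{as:design}, we have $\E\xi\xi^{\top}=I$, $\E\psi=1$, and
\[
\E[\psi\xi]=0,\qquad\E[\psi\xi\xi^{\top}]=\eta I,\qquad\operatorname{Var}\psi\le\frac{10p}{n^{2}},
\]
where $1-4/(n-1)\le\eta\le1$. Moreover, $\E\|Q_{\cS}\xi\|^{4}\le3K_{\cS}$ whenever $|\cS|\ge3$.
\end{lem}

\begin{proof}
A mixed moment $\E[\epsilon_{i_{1}}\cdots\epsilon_{i_{l}}]$ depends only on which indices coincide. It is thus a linear combination, over partitions of $[l]$, of the indicators that the indices agree within each block. By symmetry, the coefficients can be taken to depend only on the block sizes. A partition with a singleton block contributes nothing when we contract against vectors orthogonal to $\one$. Hence there are numbers $\alpha,\gamma,\gamma'$ such that, for $v\perp\one$ and symmetric matrices $G,H$ with $G\one=H\one=0$,
\begin{align}
\E[\be^{\top}G\be]&=\tr G,\qquad\E[(\be^{\top}G\be)(v^{\top}\be)]=\gamma'\sum_{i}G_{ii}v_{i},\label{eq:m3}\\
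\E[(\be^{\top}G\be)(\be^{\top}H\be)]&=\alpha\{\tr G\tr H+2\tr(GH)\}+\gamma\sum_{i}G_{ii}H_{ii}.\label{eq:m4}
\end{align}
The constant in the first identity is determined by $\|\be\|^{2}=n-1$. Since $A\one=0$, $A_{ii}=1/n$ and $U^{\top}\one=0$, display \eqref{eq:m3} gives $\E\xi\xi^{\top}=I$, $\E\psi=1$ and $\E[\psi\xi]=0$.

By \eqref{eq:m4}, $4\alpha=\E[(\epsilon_{1}-\epsilon_{2})^{2}(\epsilon_{3}-\epsilon_{4})^{2}]$. We have $\sum_{i,j}(e_{i}-e_{j})^{2}=2n(n-1)$, and $n\ge12$ by \eqref{eq:K}. Therefore
\[
0\le\alpha\le\frac{n(n-1)}{(n-2)(n-3)}\le2.
\]
Taking $G=H=I-n^{-1}\one\one^{\top}$ in \eqref{eq:m4} gives
\[
\eta:=\alpha+\frac{\gamma}{n}=1-\frac{2\alpha}{n-1}.
\]
Taking $G=A$ and $H=Uvv^{\top}U^{\top}$ for a unit vector $v\in\RR^{p}$, and using $AU=0$, gives $\E[\psi(v^{\top}\xi)^{2}]=\eta$.

Taking $G=H=A$ gives $\operatorname{Var}\psi=2\alpha\{\tr A^{2}-1/(n-1)\}$. Now $\tr A^{2}=\sum_{i}w_{i}A_{ii}=\sum_{i}w_{i}/n$, while $1=\tr A=\sum_{i}w_{i}(1-1/n-h_{i})$. It follows that
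\[
\tr A^{2}-\frac{1}{n-1}=\frac{\sum_{i}w_{i}h_{i}}{n-1}\le\frac{2p}{n(n-1)},
\]
which yields the variance bound.

Finally, take $G=H=UQ_{\cS}U^{\top}$ and $k=|\cS|$. Since $\gamma/n\le1-\alpha$ and $k^{2}\le K_{\cS}$,
\[
\E\|Q_{\cS}\xi\|^{4}\le\alpha(k^{2}+2k)+(1-\alpha)K_{\cS}\le K_{\cS}+4k\le3K_{\cS}.\qedhere
\]
\end{proof}

To prove the theorem, write $B=B_{\cS}$ and
\[
\zeta=Q_{\cS}\theta,\quad z=Q_{\cS}\xi,\quad x=\zeta+z,\quad D=\|x\|^{2}+B\psi,\quad N=\|\zeta\|^{2}+B.
\]
Any expression with the factor $\psi$ is read as zero when $\psi=0$. Then
\begin{equation}
N\{R(y+g_{\cS})-p\}=-\frac{k}{20}\,\E\Bigl[\frac{N\psi\,z^{\top}x}{D}\Bigr]+\frac{k^{2}}{1600}\,\E\Bigl[\frac{N\psi^{2}\|x\|^{2}}{D^{2}}\Bigr].\label{eq:diff}
\end{equation}

We first bound the last expectation. By \eqref{eq:psi},
\[
N\psi\le2\psi\|x\|^{2}+2\psi\|z\|^{2}+B\psi\le(4+2\|z\|^{2}/B)D,
\]
and $\psi\|x\|^{2}/D\le2$. As $B\ge10^{4}k$, that expectation is at most $2(4+2k/B)\le10$.

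For the other expectation, we use $N/D=1-(D-N)/D$, together with
\[
D-N=2z^{\top}x-\|z\|^{2}+B(\psi-1).
\]
This gives
\begin{align*}
\E\Bigl[\frac{N\psi\,z^{\top}x}{D}\Bigr]&=\E[\psi\,z^{\top}x]-2\E\Bigl[\frac{\psi(z^{\top}x)^{2}}{D}\Bigr]+\E\Bigl[\frac{\psi\,z^{\top}x\,\|z\|^{2}}{D}\Bigr]-B\E\Bigl[\frac{\psi(\psi-1)z^{\top}x}{D}\Bigr]\\
&=\text{(1A)}-\text{(1B)}+\text{(1C)}-\text{(1D)}.
\end{align*}

The hypothesis of the theorem and \eqref{eq:K} give $10^{-8}\ge h/n\ge3/n^{2}$, so $n\ge10^{4}$. By Lemma~\ref{lem:moments},
\[
\text{(1A)}=\zeta^{\top}\E[\psi z]+\E[\psi\|z\|^{2}]=\eta k\ge0.999k.
\]
This is where exact balance is essential, since $\zeta$ is unbounded.

For $\psi>0$, the map $x\mapsto x/(\|x\|^{2}+B\psi)^{1/2}$ is $(B\psi)^{-1/2}$-Lipschitz. Let $v$ be a unit vector with $\zeta=\|\zeta\|v$. Comparing the values of the map at $x$ and at $\zeta$, we obtain
\[
\frac{\sqrt{\psi}\,|z^{\top}x|}{\sqrt{D}}\le\sqrt{\psi}\,|z^{\top}v|+\frac{\|z\|^{2}}{\sqrt{B}}.
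\]
By Minkowski's inequality, Lemma~\ref{lem:moments} and $k\ge3$,
\[
\text{(1B)}\le2\Bigl(1+\frac{\sqrt{3k}}{100}\Bigr)^{2}\le2k\Bigl(\frac{1}{\sqrt{3}}+\frac{\sqrt{3}}{100}\Bigr)^{2}\le0.708k.
\]

Next, $D\ge2\|x\|\sqrt{B\psi}$ and $\psi\le2$ imply that
\begin{equation}
\frac{\psi\|x\|}{D}\le\frac{1}{\sqrt{2B}}.\label{eq:gbound}
\end{equation}
The Cauchy--Schwarz inequality, Lemma~\ref{lem:moments} and \eqref{eq:K} then give
\begin{align*}
|\text{(1C)}|&\le\frac{\E\|z\|^{3}}{\sqrt{2B}}\le\Bigl(\frac{3kK_{\cS}}{2B}\Bigr)^{1/2}\le0.013k,\\
|\text{(1D)}|&\le\Bigl(\frac{Bk}{2}\operatorname{Var}\psi\Bigr)^{1/2}\le k\Bigl(5\cdot10^{4}\,\frac{ph}{kn}\Bigr)^{1/2}\le0.023k.
\end{align*}

Altogether, $\E[N\psi z^{\top}x/D]\ge k/4$. The right-hand side of \eqref{eq:diff} is thus at most $-k^{2}/80+k^{2}/160=-k^{2}/160$, which proves the theorem.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

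We use two published inequalities for a uniformly random permutation $\pi$ of $[n]$. Here $\|\cdot\|_{q}$ is the $L^{q}$ norm, and the norm of a matrix is its operator norm.

\begin{fact}[{\citealp[Cor.~10.3]{mackey2014}}]\label{fact:bern}
Let $(A_{ij})_{i,j\in[n]}$ be symmetric $l\times l$ matrices with $\sum_{i,j}A_{ij}=0$, $\|A_{ij}\|\le b$ and $n^{-1}\|\sum_{i,j}A_{ij}^{2}\|\le V$. For $x>0$, the largest eigenvalue of $\sum_{i}A_{i\pi(i)}$ is at least $x$ with probability at most $l\exp\{-x^{2}/(12V+4\sqrt{2}\,bx)\}$.
\end{fact}

\begin{fact}[{\citealp[Sec.~4]{adamczak2022}}]\label{fact:mom}
For a real function $f$ of $\pi$, let $\Gamma^{2}=n^{-1}\sum_{i,j}\{f(\pi)-f(\pi\circ\tau_{ij})\}^{2}$, where $\tau_{ij}$ transposes $i$ and $j$. Then $\|f-\E f\|_{q}\le C\sqrt{q}\,\|\Gamma\|_{q}$ for all $q\ge2$.
\end{fact}

Put $e_{*}=\max_{i}|e_{i}|$, so that $\omega^{2}=he_{*}^{2}$ and $e_{*}^{2}\ge1/2$. Define the event
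\[
E_{0}=\Bigl\{\max_{i}|r_{i}-\epsilon_{i}|\le e_{*}/2\Bigr\}.
\]
On $E_{0}$, we have $e_{*}/2\le\max_{i}|r_{i}|\le3e_{*}/2$.

\begin{lem}\label{lem:conc}
Let Assumption~\ref{as:design} hold. Then $\PP(E_{0}^{\mathrm{c}})\le Cp\,e^{-1/(216h)}$. Furthermore, there is an absolute constant $c_{1}\in(0,1/1400]$ with the following property. If $2c_{1}^{-1}\log p\le\ell\le8/\omega^{2}$, then every unit vector $v\in\RR^{p}$ and every orthogonal projection $Q$ of rank $k\ge\ell$ satisfy
\[
\PP\bigl(|v^{\top}\xi|>\sqrt{\ell}/10\bigr)\le2e^{-c_{1}\ell},\qquad\PP\bigl(\bigl|\|Q\xi\|^{2}-k\bigr|>k/100\bigr)\le e^{-c_{1}\ell}.
\]
\end{lem}

\begin{proof}
Fact~\ref{fact:bern}, applied to the scalars $\pm(v^{\top}u_{i})e_{j}$, gives
\begin{equation}
\PP(|v^{\top}\xi|>x)\le2\exp\Bigl(-\frac{x^{2}}{12+6\omega x}\Bigr).\label{eq:lin}
\end{equation}
Taking $x=\sqrt{\ell}/10$ proves the bound for $v^{\top}\xi$.

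Next, $\epsilon_{i}-r_{i}=u_{i}^{\top}\xi$. For $h_{i}>0$, apply \eqref{eq:lin} with $v=u_{i}/\sqrt{h_{i}}$ and $x=e_{*}/(2\sqrt{h_{i}})$. Using $e_{*}^{2}\ge1/2$, and then the inequality $e^{-a}\le8a^{-2}e^{-a/2}$, we get
\[
\PP(|u_{i}^{\top}\xi|>e_{*}/2)\le2\exp\Bigl(-\frac{1}{108\sqrt{hh_{i}}}\Bigr)\le Ch_{i}\,e^{-1/(216h)}.
\]
Summing over $i$ bounds $\PP(E_{0}^{\mathrm{c}})$.

For the quadratic form, put $q=c_{1}\ell$. Then $q\ge2\log p\ge2$ and $q\omega^{2}\le8$. The constants $C$ below do not depend on $c_{1}$. Let $Z=\|\sum_{i}\epsilon_{i}^{2}u_{i}u_{i}^{\top}\|$. Fact~\ref{fact:bern} applies to the matrices $\{e_{j}^{2}-(n-1)/n\}u_{i}u_{i}^{\top}$, with $b=V=\omega^{2}$. For $x\ge1$, it gives
\[
\PP(Z>1+x)\le p\,e^{-x/(18\omega^{2})}\le\exp\{q(1-x/144)\}.
\]
Hence $\|Z\|_{q}\le C$.

Swapping $\epsilon_{i}$ and $\epsilon_{j}$ changes $Q\xi$ by $\Delta_{ij}=(\epsilon_{j}-\epsilon_{i})Q(u_{i}-u_{j})$. We have $\|\Delta_{ij}\|\le4\omega\le8$ and, in the positive semidefinite order,
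\[
\frac{1}{n}\sum_{i,j}\Delta_{ij}\Delta_{ij}^{\top}\preceq\frac{4}{n}\sum_{i,j}(\epsilon_{i}^{2}+\epsilon_{j}^{2})\,Q(u_{i}u_{i}^{\top}+u_{j}u_{j}^{\top})Q\preceq8(Z+1)Q.
\]
The swap changes $f=\|Q\xi\|^{2}$ by $2\Delta_{ij}^{\top}Q\xi+\|\Delta_{ij}\|^{2}$. Consequently $\Gamma^{2}\le C(Z+1)(f+k)$. Since $\E f=k$, Fact~\ref{fact:mom} and the Cauchy--Schwarz inequality give
\[
\|f-k\|_{q}^{2}\le Cq\,\|Z+1\|_{q}\,\|f+k\|_{q}\le Cq\,(\|f-k\|_{q}+2k).
\]
Thus $\|f-k\|_{q}\le C(\sqrt{qk}+q)\le2C\sqrt{c_{1}}\,k$. Choose $c_{1}$ so small that this is at most $k/(100e)$. Markov's inequality for the $q$th moment finishes the proof.
\end{proof}

We now prove the theorem in four steps. We take $\Lambda\ge1/c_{1}$. Since $K\ge p^{2}$, this ensures that $\lambda\ge2c_{1}^{-1}\log p$. By \eqref{eq:psi} and Assumption~\ref{as:tuning}, we always have $\psi\le1.01$.

\paragraph{Step 1: the gain of the default estimator.}
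Let $\rho=\min_{|\cS|=3}\|Q_{\cS}\theta\|$. Theorem~\ref{thm:stein} applies to every triple, because $ph/n\le h^{2}\le10^{-8}$. The estimator $\theta^{\circ}$ is a convex combination of $y$ and the estimators $y+g_{\cS}$. We use convexity of the loss, and keep only the gain from a triple that attains $\rho$. This gives
\begin{equation}
R(\theta^{\circ})\le p-\frac{9}{160p^{4}(\rho^{2}+10^{4}K/3)}\le p-\frac{10^{-5}}{K^{3}(1+\rho^{2})}.\label{eq:gain}
\end{equation}
Also, \eqref{eq:gbound} gives $\|\theta^{\circ}-y\|\le1/(2p)$, and so
\begin{equation}
\|\theta^{\circ}-\theta\|^{2}\ge\|\xi\|^{2}-\|\xi\|/p.\label{eq:baseloss}
\end{equation}

By \eqref{eq:psi}, $\psi\le2\max_{i}r_{i}^{2}$. If $\lambda>p$ or $\lambda>2/h$, then no set can be accepted, and \eqref{eq:gain} proves the theorem. From now on, $\lambda\le\min\{p,2/h\}$. Lemma~\ref{lem:conc} then gives $\PP(E_{0}^{\mathrm{c}})\le Cp\,e^{-c_{1}\lambda}$. On $E_{0}$,
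\begin{equation}
\frac{\psi}{h\max_{i}r_{i}^{2}}\le\frac{8}{\omega^{2}}.\label{eq:infl}
\end{equation}

\paragraph{Step 2: a good event.}
If $\lambda>8/\omega^{2}$, put $E=E_{0}$. By \eqref{eq:infl}, no set is accepted on $E$.

Suppose instead that $\lambda\le8/\omega^{2}$. Define
\[
E_{1}=\Bigl\{\|\xi\|^{2}\le1.01p,\ \max_{j}|a_{j}^{\top}\xi|\le\sqrt{\lambda}/10\Bigr\}.
\]
By Lemma~\ref{lem:conc}, $\PP(E_{1}^{\mathrm{c}})\le3p\,e^{-c_{1}\lambda}$. On $E_{1}$, \eqref{eq:psi} and $p/n\le10^{-4}$ give $\psi\ge0.99$.

Introduce the non-random quantities
\[
\cS^{*}=\{j:|a_{j}^{\top}\theta|\le1.5\sqrt{\lambda}\},\quad d^{*}(\cS)=\min\{p-|\cS|,\,|\cS\triangle\cS^{*}|\},\quad\ell_{\cS}=\lambda\{1+d^{*}(\cS)\}.
\]
For each non-empty $\cS$, choose a unit vector $v_{\cS}$ in the range of $Q_{\cS}$ with $Q_{\cS}\theta=\|Q_{\cS}\theta\|v_{\cS}$. Let $E_{2}$ be the event that
\begin{equation}
\|Q_{\cS}\xi\|^{2}\ge0.99|\cS|\quad\text{and}\quad|v_{\cS}^{\top}\xi|\le\sqrt{\ell_{\cS}}/10\label{eq:E2}
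\end{equation}
for every $\cS$ with $\ell_{\cS}\le\min\{|\cS|,8/\omega^{2}\}$. At most $2p^{l}$ sets have $d^{*}(\cS)=l$, and $pe^{-c_{1}\lambda}\le1/p\le1/3$. Lemma~\ref{lem:conc} therefore gives
\[
\PP(E_{2}^{\mathrm{c}})\le\sum_{l\ge0}6p^{l}e^{-c_{1}\lambda(1+l)}\le9e^{-c_{1}\lambda}.
\]
Put $E=E_{0}\cap E_{1}\cap E_{2}$. In both cases,
\begin{equation}
\PP(E^{\mathrm{c}})\le Cp\,e^{-c_{1}\lambda}.\label{eq:bad}
\end{equation}

\paragraph{Step 3: on $E$, acceptance lowers the loss.}
Suppose that $E$ occurs and that a set $\cS$ of size $k$ is accepted. We must then be in the second case of Step~2. If $j\in\cS\setminus\cS^{*}$, then $|t_{j}|>1.4\sqrt{\lambda/1.01}>\sqrt{\lambda}$. If $j\in\cS^{*}\setminus\cS$, then $|t_{j}|\le1.6\sqrt{\lambda/0.99}\le2\sqrt{\lambda}$. Hence $d^{*}(\cS)\le d(\cS)$. By \eqref{eq:accept} and \eqref{eq:infl},
\[
\ell_{\cS}\le\min\{k,\ k/F_{\cS},\ 8/\omega^{2}\},
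\]
so \eqref{eq:E2} holds for $\cS$.

Write $\zeta=Q_{\cS}\theta$, $z=Q_{\cS}\xi$ and $x=\zeta+z$. Then $\ell_{\cS}\|x\|^{2}=\ell_{\cS}F_{\cS}k\psi\le1.01k^{2}$, and
\[
\|\zeta\|=v_{\cS}^{\top}x-v_{\cS}^{\top}\xi\le\|x\|+\sqrt{\ell_{\cS}}/10.
\]
It follows that
\[
|\zeta^{\top}z|\le\frac{\sqrt{\ell_{\cS}}\,\|x\|}{10}+\frac{\ell_{\cS}}{100}\le0.12k,\qquad z^{\top}x=\|z\|^{2}+\zeta^{\top}z\ge0.87k.
\]
Let $\phi=\min\{1,\kappa/F_{\cS}\}$. Then $\phi\|x\|^{2}\le\kappa k\psi\le1.52k$ and $\phi k\ge\lambda$. Therefore
\[
\|y-\phi x-\theta\|^{2}-\|\xi\|^{2}=\phi\,(\phi\|x\|^{2}-2z^{\top}x)\le-0.22\,\phi k\le-0.22\lambda\le-1.
\]
On $E_{1}$, the loss of $\theta^{\circ}$ is at least $\|\xi\|^{2}-1$, by \eqref{eq:baseloss}. Whatever the selector, we conclude that
\[
W:=\|\tilde{\theta}-\theta\|^{2}-\|\theta^{\circ}-\theta\|^{2}\le0\quad\text{on }E.
\]

\paragraph{Step 4: the cost of the exceptional event.}
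If $\hat{\cS}_{n}$ is not accepted, then $W=0$. Suppose that $\cS=\hat{\cS}_{n}$ is accepted, and keep the notation $k$, $x$ and $\phi$. Whether or not $E$ occurs, we have
\begin{equation}
\|\tilde{\theta}-y\|^{2}=\phi^{2}\|x\|^{2}\le2p,\qquad\|x\|^{2}\le\frac{k^{2}\psi}{\lambda}\le p^{2}.\label{eq:move}
\end{equation}
The first bound and \eqref{eq:baseloss} give $W\le4p(1+\|\xi\|)$. Since $k\ge\lambda\ge3$, the set $\cS$ contains a triple, and so $\rho\le\|Q_{\cS}\theta\|\le p+\|\xi\|$. Thus $1+\rho^{2}\le3p^{2}(1+\|\xi\|)^{2}$. In all cases, therefore,
\[
W\le\frac{12p^{3}(1+\|\xi\|)^{3}}{1+\rho^{2}}\,\one(E^{\mathrm{c}}).
\]
We apply H\"older's inequality, and use $\E\|\xi\|^{4}\le3K$, \eqref{eq:bad} and $p^{2}\le K$. This yields
\[
\E W\le\frac{Cp^{3}K^{3/4}\,\PP(E^{\mathrm{c}})^{1/4}}{1+\rho^{2}}\le\frac{CK^{3-c_{1}\Lambda/4}}{1+\rho^{2}}.
\]
As $K\ge9$, a sufficiently large absolute constant $\Lambda$ makes this at most half of the gain in \eqref{eq:gain}. Hence
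\[
R(\tilde{\theta})=R(\theta^{\circ})+\E W\le p-\frac{10^{-5}}{2K^{3}(1+\rho^{2})}<p.\tag*{\qedsymbol}
\]

\section{Proof of Theorem \ref{thm:agree}}\label{app:agree}

In both parts, $\lambda\le p$ and $\lambda\le1/(4\omega^{2})\le2/h$. The bounds on $\PP(E_{0}^{\mathrm{c}})$ and $\PP(E_{1}^{\mathrm{c}})$ from Appendix~\ref{app:main} therefore apply. On $E_{0}\cap E_{1}$, we have $0.99\le\psi\le1.01$ and
\begin{equation}
\frac{\psi}{h\max_{i}r_{i}^{2}}\ge\frac{0.99}{2.25\,\omega^{2}}\ge\frac{1}{4\omega^{2}}.\label{eq:infl2}
\end{equation}

For (i), intersect this event with $\{\|Q_{\cS_{0}}\xi\|^{2}\le1.01m\}$. By Lemma~\ref{lem:conc}, the intersection fails with probability at most $Cp\,e^{-c_{1}\lambda}$. This is at most $e^{-c\lambda}$, with $c=c_{1}/2$, if $\Lambda$ is large enough.

On the intersection, $|t_{j}|\le\sqrt{\lambda}$ for all $j\in\cS_{0}$, and $|t_{j}|>2\sqrt{\lambda}$ whenever $|a_{j}^{\top}\theta|>3\sqrt{\lambda}$. Thus $d(\cS_{0})\le d_{0}$, and $\{j:|t_{j}|\le\sqrt{\lambda}\}=\cS_{0}$ if $d_{0}=0$. Since $Q_{\cS_{0}}\theta=0$, we also have $F_{\cS_{0}}\le1.01/0.99<3/2$. Together with \eqref{eq:infl2} and the hypothesis of (i), this shows that $\cS_{0}$ is accepted. If in addition $\hat{\cS}_{n}=\cS_{0}$, then $\tilde{\theta}=y-Q_{\cS_{0}}y$. This proves both bounds on $\delta$.

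The oracle estimator has risk $p-m$. By \eqref{eq:move} and Step~1, we always have $\|\tilde{\theta}-\theta\|^{2}\le2\|\xi\|^{2}+4p$. The right-hand side has $L^{2}$ norm at most $2\sqrt{3K}+4\sqrt{K}\le8\sqrt{K}$. The risk bound follows from the Cauchy--Schwarz inequality.

For (ii), note that $d([p])=0$. On $E_{0}\cap E_{1}$,
\[
F_{[p]}\le\frac{2\|\theta\|^{2}+2.02p}{0.99p}\le\frac{3(p+\|\theta\|^{2})}{p}.
\]
By \eqref{eq:infl2} and the hypothesis of (ii), the set $[p]$ is accepted. Then \eqref{eq:final} is the stated estimator.\qed

\section{Proof of Proposition \ref{prop:gm}}\label{app:gm}

Take $\mu=0$, and write $g(\Y)=\check{\theta}(\Y)-U^{\top}\Y$. In this proof, $C$ and $c'$ are positive constants that depend only on $n$ and $p$. We show that the hypothesis for $\sigma=1$ implies $\|g\|\le C$ everywhere. Applied to the estimator $\Y\mapsto\check{\theta}(\sigma\Y)/\sigma$, this gives $\|g\|\le C\sigma$ for every $\sigma>0$, and hence $g=0$.

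Fix $\Y_{0}\in\RR^{n}$ with $g_{0}=g(\Y_{0})\ne0$, and put $y_{0}=U^{\top}\Y_{0}$. For large $L\ge1+\|\Y_{0}\|$, give $\theta$ the prior $\mathrm{N}(y_{0},L^{2}I)$. The set
\[
\Theta=\{\theta:g_{0}^{\top}(y_{0}-\theta)\ge L\|g_{0}\|,\ \|y_{0}-\theta\|\le2L\}
\]
has prior probability $c'$, which depends only on $p$. For $\theta\in\Theta$, the vector $z_{\theta}=\Y_{0}-U\theta$ has norm at most $3L$.

Let $\varphi$ be the standard normal density on $\RR^{n}$. The monomials of degree at most two have a non-singular Gram matrix with respect to $\varphi$ restricted to the unit ball. For $\theta\in\Theta$, we can therefore choose a function $f_{\theta}$, equal to a quadratic polynomial on that ball and to zero outside it, such that $\sup|f_{\theta}|\le C/L$ and
\[
\int Pf_{\theta}\,\varphi=-L^{-3}P(z_{\theta})
\]
for every polynomial $P$ of degree at most two. Take $L$ so large that $C/L\le1/2$.

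For $\theta\in\Theta$, let the error law be the sum of the measure with density $(1+f_{\theta})\varphi$ and an atom of mass $L^{-3}$ at $z_{\theta}$. This is a probability law with mean zero and covariance matrix $I$. For $\theta\notin\Theta$, use the density $\varphi$ and put $f_{\theta}=0$. In each case OLS has risk $p$, so the excess risk of $\check{\theta}$ is non-positive. At the atom, the data equal $\Y_{0}$, and the excess loss is $\|g_{0}\|^{2}+2g_{0}^{\top}(y_{0}-\theta)\ge2L\|g_{0}\|$. Averaging over the prior gives
\begin{equation}
0\ge\frac{2c'\|g_{0}\|}{L^{2}}+\E\bigl[\{1+f_{\theta}(\be)\}(\|g\|^{2}+2g^{\top}\xi)\bigr],\label{eq:gm}
\end{equation}
where $g=g(\Y)$, and $\E$ refers to the prior and to independent $\mathrm{N}(0,I)$ errors.

Put $G^{2}=\E\|g\|^{2}$, which is finite by the hypothesis for Gaussian errors. We have $\E[\xi\mid\Y]=(y-y_{0})/(1+L^{2})$, and the mean squared norm of this vector is at most $p/L^{2}$. Hence $|\E[g^{\top}\xi]|\le G\sqrt{p}/L$. Also $|\E[f_{\theta}(\be)g^{\top}\xi]|\le CG/L$. The expectation in \eqref{eq:gm} is therefore at least $G^{2}/2-CG/L\ge-C^{2}/(2L^{2})$. It follows that $\|g_{0}\|\le C^{2}/(4c')$, a bound that does not depend on $\Y_{0}$.\qed

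\end{document}
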